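# Convergence of Standard and Decentralized Diffusion Models via Likelihood-Ratio Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized diffusion model has one denoiser per data cluster, and a learned classifier selects a denoiser at every sampling step. With one cluster it is the standard DDPM sampler. The existing total variation (TV) guarantee has discretization error $\tilde O(d/T)$ and a classifier error that grows linearly in the number of steps $T$. We prove a sharper bound for any number of clusters, any time grid and any data with a finite second moment. The classifier error does not accumulate, and we give matching lower bounds for it. The discretization error is governed by the information left inside the clusters. For standard DDPM the result also improves the best general TV bounds: up to an endpoint term, the discretization error is at most a constant times the path-space KL divergence, with no square root. For bounded data, $L^1$-accurate networks suffice.

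## 1 Introduction

Diffusion probabilistic models (DPMs) generate data by reversing a noising process (Ho et al., 2020). The classical analysis of the DDPM sampler bounds a KL divergence between paths and applies Pinsker's inequality, giving TV error $\tilde O(\sqrt{d/T})$ (Benton et al., 2024). Li & Yan (2025) improved this to $\tilde O(d/T)$. Jain & Zhang (2025) and Jiao et al. (2025) obtained the corresponding rate in KL.

Two recent results replace $d$ by a property of the data. Aghapour & Bayraktar (2026) prove a $1/T$ rate in TV governed by information content. Wainwright (2026) bounds the KL error on adapted grids by $\Gamma^2/T$, where the denoising growth complexity $\Gamma^2$ can be much smaller than the information. In TV, his bound gives only $\Gamma/\sqrt T$.

Decentralized DPMs (McAllister et al., 2025) are less well understood. Our starting point is *Convergence Theory of Decentralized Diffusion Models via Pseudo-Non-Markov Analysis*, cited as [PNM]. Apart from the initialization error, its Theorem 3.7 bounds the TV error of DDPM by $\tilde O(d/T)+O(\varepsilon_y)$, where $\varepsilon_y$ is the $L^2$ denoiser error. Its Theorem 5.2 extends this to $L$ clusters, with an additional term $O(LT\varepsilon_a)$ for a classifier with $L^2$ error $\varepsilon_a$. That bound diverges as $T\to\infty$. The authors regard the divergence as a property of the sampler and propose extra training objectives to remove it. Tang et al. (2026) give Wasserstein bounds for an ODE version of the sampler.

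**Table 1.** TV guarantees for the DDPM sampler without smoothness assumptions, omitting logarithms. $I$ is the mutual information between the data and its least noisy version, and $I^\circ\le I$ is the same quantity given the cluster label.

| Analysis | Discretization error | Denoiser accuracy | Classifier error |
|---|---|---|---|
| Li & Yan; Jiao et al. | $d/T$ | $L^2$ | not covered |
| Aghapour & Bayraktar | $I/T$ | $L^2$ | not covered |
| Wainwright, with Pinsker | $\Gamma/\sqrt T$ | $L^2$ | not covered |
| [PNM] | $d/T$ | $L^2$, on all clusters | linear in $T$ |
| **This paper** | $\min\{I^\circ,1+\Gamma^2\}/T$ | $L^2$ (or $L^1$ if bounded), on its own cluster | independent of $T$ |

We linearize the likelihood ratio between the sampler's path and the true path. The remainder is controlled by the sum of the *squared* one-step Hellinger distances. The linear term is small because, over one step, the conditional expectation of any bounded test function is nearly affine.

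**Our contributions.**

- Theorem 3.3 bounds the TV error for every $L\ge1$, with numerical constants. For $L=1$ it lowers the number of steps for TV error $\varepsilon$ from $\tilde O(\min\{I/\varepsilon,\Gamma^2/\varepsilon^2\})$ to $\tilde O(\min\{I,\Gamma^2\}/\varepsilon)$, when $\Gamma\ge1$. Proposition 3.5 gives polynomial separations.
- Theorem 5.1 shows that the unmodified decentralized sampler has a classifier error independent of $T$, and a discretization error governed by $I^\circ$. Corollary 5.3 removes the divergence under the assumptions of [PNM].
- Proposition 5.4 shows that two forms of the classifier term are optimal up to constants.

The worst-case order $d/T$ is unchanged. Our bound is not comparable with the smoothness-based bound of Jiao et al. (2025). Samplers with rejection steps need fewer queries (Chen et al., 2026a,b), but they are different algorithms.

**Organization.** Section 2 defines the samplers. Section 3 states the main theorem and Section 4 proves it. Section 5 treats the classifier error. The appendices contain the remaining proofs.

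## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $C,c$ denote positive universal constants. Put $\mu f=\int f\,d\mu$ and $\|f\|_\mu=(\mu f^2)^{1/2}$.

The Hellinger distance is given by $\mathsf H^2(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2$. Its square is jointly convex and is at most each of $2$, $\mathrm{KL}(\mu\|\nu)$ and $\int(\mu-\nu)^2/\nu$. The Cauchy–Schwarz and triangle inequalities give

$$|(\mu-\nu)f|\le \mathsf H(\mu,\nu)\,(\|f\|_\mu+\|f\|_\nu),\qquad \|f\|_\mu\le\|f\|_\nu+\mathsf H(\mu,\nu)\sup|f|. \tag{1}$$

### 2.1 Diffusion models and transition kernels

Let $Y\sim p_d$ and $x_t=\alpha_tY+\sigma_t\xi$, where $\alpha_t^2+\sigma_t^2=1$. The symbol $\xi$ always denotes an independent standard Gaussian. We use the signal-to-noise ratio $\lambda=\alpha_t^2/\sigma_t^2$ as time and $z=(\alpha_t/\sigma_t^2)x$ as the state. This rescaling preserves TV distances, and the true reverse process becomes

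$$Z_\lambda=\lambda Y+B_\lambda,$$

where $B$ is an independent Brownian motion.

List the grid in sampling order as $0<\lambda_{\min}=\lambda_0<\dots<\lambda_T=\lambda_{\max}$, so that $\lambda_{\max}$ corresponds to $t_{\min}$. Put

$$\Delta_k=\lambda_{k+1}-\lambda_k,\qquad h_k=\Delta_k/\lambda_k,\qquad \tau_k=\lambda_{\max}-\lambda_k,\qquad \omega_k=\Delta_k/\tau_k .$$

The chain $Z_k=Z_{\lambda_k}$ is Markov, with marginals $p_k$ and kernels $P_k$. Let $\bar y_k(z)$ and $\Sigma_k(z)$ be the mean and covariance of $Y$ given $Z_k=z$.

At step $k$ and state $z$, let $G[y]=\mathcal N(z+\Delta_ky,\Delta_kI_d)$. The DDPM update (Eq. (5) of [PNM]) is exactly $G[\bar y_k(z)]$, with $\bar y_k$ replaced by a network in practice. We will use

$$\mathsf H^2(G[y],G[y'])=2\big(1-e^{-\Delta_k\|y-y'\|^2/8}\big)\le\Delta_k\|y-y'\|^2/4. \tag{2}$$

### 2.2 Decentralized diffusion models

Let $\ell\in\{1,\dots,L\}$ be the cluster label of $Y$. Define

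$$a_k^l(z)=\mathbb P(\ell=l\mid Z_k=z),\qquad \bar y_k^l(z)=\mathbb E[Y\mid Z_k=z,\ \ell=l].$$

Then $P_k=\sum_la_k^lP_k^l$, where $P_k^l$ is the true kernel of cluster $l$.

The sampler (Algorithm 3 of [PNM]) draws a fresh label $l$ from a learned classifier $\hat a_k(z)$ at each step. It then moves with the learned denoiser $\hat y_k^l(z)$. We need three kernels:

$$\bar P_k=\sum_la_k^l\,G[\bar y_k^l],\qquad \bar Q_k=\sum_la_k^l\,G[\hat y_k^l],\qquad Q_k=\sum_l\hat a_k^l\,G[\hat y_k^l].$$

The sampler starts from a law $q_0$, applies $Q_0,\dots,Q_{T-1}$, and has output law $q_T$. The case $L=1$ is standard DDPM. Inside expectations, functions and kernels with index $k$ are evaluated at $Z_k$.

## 3 Convergence Theory of DPMs

### 3.1 Assumptions

**Assumption 3.1.** $M=\mathbb E\|Y\|^2<\infty$.

The networks are arbitrary measurable functions. We measure their errors by

$$\mathcal E_y^2=\sum_k\Delta_k\,\mathbb E\|\hat y_k^\ell-\bar y_k^\ell\|^2,\qquad \mathcal E_a^2=\sum_k\mathbb E\,\mathsf H^2(\bar Q_k,Q_k),\qquad \eta_k=\tfrac12\sum_l|\hat a_k^l-a_k^l|.$$

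The forward error is $\mathcal E_0=\mathrm{TV}(p_0,q_0)$.

**Remark 3.2.** The true label $\ell$ appears in $\mathcal E_y$, so each denoiser is tested only on its own training distribution. The term $\mathcal E_a$ vanishes for $L=1$. Section 5 bounds it by standard classifier losses.

### 3.2 Main results

Let $m(\lambda)=\mathbb E\|Y-\mathbb E[Y|Z_\lambda]\|^2$ and $m^\circ(\lambda)=\mathbb E\|Y-\mathbb E[Y|Z_\lambda,\ell]\|^2$. Define

$$\kappa_k=\frac12\int_{\lambda_k}^{\lambda_{k+1}}\big(m(\lambda_k)-m(\lambda)\big)\,d\lambda,$$

and define $\kappa_k^\circ$ in the same way from $m^\circ$. The sum $\sum_k\kappa_k$ is the path KL divergence of standard DDPM with exact denoiser and initialization. Our discretization error is

$$\delta=\sum_{k<T}\delta_k,\qquad \delta_k=\min\Big\{\kappa_k^\circ+h_k\Delta_km^\circ(\lambda_k),\ \ \kappa_k+\omega_k\sqrt{\kappa_k}\Big\}. \tag{3}$$

**Theorem 3.3 (Main Theorem).** *Under Assumption 3.1, for every $L\ge1$ and every grid,*

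$$\mathrm{TV}(p_T,q_T)\le\underbrace{100\,\delta}_{\text{discretization}}+\underbrace{3\,\mathcal E_y}_{\text{denoisers}}+\underbrace{6\,\mathcal E_a}_{\text{classifier}}+\underbrace{\mathcal E_0}_{\text{forward}}. \tag{4}$$

*Suppose also that $\|Y\|\le R$ and $\|\hat y_k^l\|\le R$, and put $\varepsilon_1=\max_k\mathbb E[\|\hat y_k^\ell-\bar y_k^\ell\|+2R\eta_k]$. Then*

$$\mathrm{TV}(p_T,q_T)\le100\,\delta+\big(12R\lambda_{\max}+2\sqrt{\lambda_{\max}}\big)\varepsilon_1+\mathcal E_0. \tag{5}$$

*For the usual initialization $x\sim\mathcal N(0,I_d)$, we have $\mathcal E_0\le\frac12(\lambda_{\min}M+d\lambda_{\min}^2)^{1/2}$.*

To see the gain in (5), suppose a bounded network is wrong only on a set of probability $\pi$. Bounds based on $L^2$ error charge order $\sqrt\pi$ for this, whereas (5) charges order $\pi$.

Put $h=\max_kh_k$, $I=I(Y;Z_T)$ and $I^\circ=I(Y;Z_T\mid\ell)$. Then

$$I^\circ=I-I(\ell;Z_T)\le I\le\tfrac d2\log(1+\lambda_{\max}M/d).$$

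**Corollary 3.4 (Discretization rates).**

*(a) If $h\le1$, then $\delta\le5hI^\circ$ and $\sum_k\kappa_k^\circ\le hI^\circ$.*

*(b) On every grid, $\delta\le(M+5d/\lambda_{\max})\max_k\Delta_k$.*

*(c) Take any partition $\lambda_{\min}=b_0<\dots<b_n=\lambda_{\max}$ and put*

$$\Gamma=\sum_j\sqrt{(b_{j+1}-b_j)\big(m(b_j)-m(b_{j+1})\big)}.$$

*For every $T\ge4n$ there is a grid with at most $T$ steps on which*

$$\delta\le C\,\frac{(1+\Gamma)\big(\Gamma+\log(e+\lambda_{\max}MT)\big)}{T}.$$

On a geometric grid with $T\ge2\Lambda$, where $\Lambda=\log(\lambda_{\max}/\lambda_{\min})$, part (a) gives $\delta\le10I^\circ\Lambda/T$. As the partition in (c) is refined, $\Gamma$ tends to $\int\sqrt{-m'}\,d\lambda$, the integral that governs Wainwright's (2026) fine-partition complexity.

**Comparison for standard DPMs.** For $L=1$, the first entry of (3) corresponds to the bound of Aghapour & Bayraktar (2026), whose one-step estimates contain the term

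$$A=\sum_kh_k\Delta_km(\lambda_k).$$

The second entry removes this term, and the gain can be polynomial.

**Proposition 3.5.** *Let $L=1$.*

*(a) Let $Y=(Y',s\xi)$, where $Y'\in\mathbb R^{d_0}$ is arbitrary, $1\le d_0\le d/2$, and $s^2\lambda_{\max}=d^{-1/2}$. On a geometric grid with $h\le1$ and $\lambda_{\min}\le\lambda_{\max}/2$,*

$$\delta\le Cd_0h\log(e+\lambda_{\max}M+1/h),\qquad\text{while}\qquad A\ge\sqrt d\,h/8.$$

*(b) Let $Y$ be uniform on the standard basis of $\mathbb R^d$, with entropy $v=\log d$ large. Let $\lambda_{\min}\le1$, $\lambda_{\max}=8v$ and $T\ge12$. Some grid with at most $T$ steps has $\delta\le C\sqrt{v\log v}\,(\log T)/T$, while every such grid has $A\ge cv/T$.*

## 4 Proof of the Main Theorem via Likelihood-Ratio Linearization

Replacing $q_0$ by $p_0$ changes the output law by at most $\mathcal E_0$, so assume $q_0=p_0$. Fix a measurable $F$ with $|F|\le1$ and put $u_k(z)=\mathbb E[F(Z_T)\mid Z_k=z]$. The supremum of $|q_TF-p_TF|$ over such $F$ is $2\,\mathrm{TV}(p_T,q_T)$.

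**Lemma 4.1 (Linearization).**

$$\Big|q_TF-p_TF-\sum_k\mathbb E\,(Q_k-P_k)u_{k+1}\Big|\le22\sum_k\mathbb E\,\mathsf H^2(P_k,Q_k).$$

All expectations here are under the true chain. The proof expands square roots of likelihood ratios, in the manner of Le Cam.

### 4.1 Bounding the discretization error

Define

$$\kappa_k(z)=\mathrm{KL}(P_k\,\|\,G[\bar y_k]),\qquad \kappa_k^\circ(z)=\sum_la_k^l\,\mathrm{KL}(P_k^l\,\|\,G[\bar y_k^l]).$$

Their expectations are $\kappa_k$ and $\kappa_k^\circ$ (Appendix A.1). The next lemma shows that no clustering makes the ideal kernel worse in KL than a single Gaussian.

**Lemma 4.2.** *At every $z$, $\mathrm{KL}(P_k\|\bar P_k)\le\min\{\kappa_k(z),\kappa_k^\circ(z)\}$. Hence $\mathbb E\,\mathsf H^2(P_k,\bar P_k)\le\delta_k$.*

We bound the linear term in two ways.

**Lemma 4.3.** $|\mathbb E(\bar P_k-P_k)u_{k+1}|\le4\kappa_k^\circ+h_k\Delta_km^\circ(\lambda_k)$.

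**Lemma 4.4.** $|\mathbb E(\bar P_k-P_k)u_{k+1}|\le154\,\kappa_k+18\,\omega_k\sqrt{\kappa_k}$.

Lemma 4.3 is the one-step estimate of Aghapour & Bayraktar (2026), applied within each cluster. We include a proof for completeness.

Lemma 4.4 is the main new estimate. It follows the weak-error viewpoint of Talay & Tubaro (1990), and the affine approximation in its proof is a discrete hedging error in the sense of Gobet & Temam (2001). We control this error by $\kappa_k$ itself, with no regularity of the data.

### 4.2 Bounding the approximation error

Put $\mathcal E^2=\sum_k\mathbb E\,\mathsf H^2(\bar P_k,Q_k)$ and $N=\sum_k\mathbb E|(Q_k-\bar P_k)u_{k+1}|$. By Lemma 4.2, $\sum_k\mathbb E\,\mathsf H^2(P_k,Q_k)\le2\delta+2\mathcal E^2$. Lemmas 4.1, 4.3 and 4.4 therefore give

$$|q_TF-p_TF|\le198\,\delta+44\,\mathcal E^2+N. \tag{6}$$

*Proof of (4).* At a state $z$, put $f=u_{k+1}-u_k(z)$, $H=\mathsf H(P_k,\bar P_k)$ and $H'=\mathsf H(\bar P_k,Q_k)$. Since $|f|\le2$, (1) gives

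$$|(Q_k-\bar P_k)f|\le H'\big(2\|f\|_{P_k}+4H+2H'\big)\le2H'\|f\|_{P_k}+2H^2+4H'^2.$$

The sequence $u_k(Z_k)$ is a martingale bounded by one, so $\sum_k\mathbb E\|f\|_{P_k}^2\le1$. Cauchy–Schwarz yields $N\le2\mathcal E+2\delta+4\mathcal E^2$. By (6),

$$\mathrm{TV}(p_T,q_T)\le100\,\delta+\mathcal E+24\,\mathcal E^2.$$

It follows that $\mathrm{TV}(p_T,q_T)\le100\delta+6\mathcal E$, the case $\mathcal E>1/6$ being trivial. Joint convexity and (2) give $\sum_k\mathbb E\,\mathsf H^2(\bar P_k,\bar Q_k)\le\mathcal E_y^2/4$. Thus $\mathcal E\le\mathcal E_y/2+\mathcal E_a$, which proves (4).

*Proof of (5).* The map $y\mapsto G[y]u_{k+1}$ is Lipschitz with constant $\Delta_k(R+\sqrt{2/\tau_k})$. If $\omega_k\le1/2$, this follows from the gradient bound (10) in Appendix A.5 and $\tau_{k+1}\ge\tau_k/2$. If $\omega_k>1/2$, Gaussian smoothing gives the constant $\sqrt{\Delta_k}\le\Delta_k\sqrt{2/\tau_k}$.

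Couple labels $l\sim a_k$ and $l'\sim\hat a_k$ so that they differ with probability $\eta_k$. Then $\mathbb E\|\hat y_k^{l'}-\bar y_k^l\|\le\varepsilon_1$, and this distance never exceeds $2R$. Using $\sum_k\Delta_k/\sqrt{\tau_k}\le2\sqrt{\lambda_{\max}}$, joint convexity and (2), we get

$$N\le\big(R\lambda_{\max}+2\sqrt{2\lambda_{\max}}\big)\varepsilon_1,\qquad \mathcal E^2\le R\lambda_{\max}\varepsilon_1/2.$$

Substituting into (6) proves (5).

**Bounding the forward error.** At the initial time, convexity gives

$$\mathrm{KL}\big(p(x_t)\,\|\,\mathcal N(0,I_d)\big)\le\tfrac12\big[\alpha_t^2M+d(\sigma_t^2-1-\log\sigma_t^2)\big]\le\tfrac12\big(\lambda_{\min}M+d\lambda_{\min}^2\big).$$

Pinsker's inequality completes the proof of Theorem 3.3. ∎

## 5 Extension to Decentralized DPMs

### 5.1 Convergence without a divergent classifier error

Let $S_k$ bound the spread of the denoisers, so that $\|\hat y_k^l(z)-\hat y_k^{l'}(z)\|\le S_k$ for all $z,l,l'$. Let $c_k=\mathbb E\,\mathrm{KL}(a_k\|\hat a_k)$ be the excess cross-entropy of the classifier.

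**Theorem 5.1.** *Under Assumption 3.1, if $h\le1$, then*

$$\mathrm{TV}(p_T,q_T)\le C\big(hI^\circ+\mathcal E_y+\mathcal R\big)+\mathcal E_0$$

*for each of the following choices of $\mathcal R$:*

1. *$\mathcal R^2=\sum_k\Delta_kS_k^2\,\mathbb E\eta_k^2$, provided $\Delta_kS_k^2\le1$ for all $k$;*
2. *$\mathcal R^2=\sum_k\min\{1,\Delta_kS_k^2\}\,c_k$;*
3. *$\mathcal R=\varepsilon\sqrt{\log L}$, provided $|\hat a_k^l-a_k^l|\le\varepsilon a_k^l$ everywhere.*

The third choice needs no bound on the denoisers and does not depend on $d$, $T$ or $t_{\min}$. If the noise predictions have norm at most $2\sqrt d$, we may take $S_k=4\sqrt{d/\lambda_k}$. The second choice then gives $\mathcal R^2\le\min\{T,32d\Lambda\}\max_kc_k$, with no dependence on $L$.

**Lemma 5.2.** *In the three cases, respectively,*

$$\mathcal E_a^2\le5\mathcal R^2,\qquad \mathcal E_a^2\le3\mathcal R^2,\qquad \mathcal E_a^2\le12\varepsilon^2\Big(\log L+\sum_k\kappa_k^\circ+\mathcal E_y^2/4\Big).$$

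*Proof of Theorem 5.1.* Combine (4), Corollary 3.4(a) and Lemma 5.2. In case 3 we may assume $hI^\circ\le1$ and $\mathcal E_y\le1$, since otherwise the claim is trivial. We may also assume $L\ge2$, since otherwise $\mathcal E_a=0$. The last bracket in Lemma 5.2 is then at most $3\log L$. ∎

We now specialize to the setting of [PNM]. There $|d\alpha_t/dt|\le C_\alpha$ and $\|\hat y_k^l\|\le C_y$. The functions $\hat y_k^l$ and $\hat a_k^l$ have $L^2(p_k)$ errors at most $\varepsilon_y$ and $\varepsilon_a$, and $|\mathcal D|$ is the largest step in $t$.

**Corollary 5.3.** *In this setting, if $|\mathcal D|\le\sigma_{t_{\min}}^4/(8C_\alpha C_y^2)$, then*

$$\mathrm{TV}(p_T,q_T)\le C_1(d+M)|\mathcal D|+3\sqrt{L\lambda_{\max}}\,\varepsilon_y+14\,C_y\sqrt{\lambda_{\max}}\,L\varepsilon_a+\mathcal E_0,$$

*where $C_1$ depends only on $\sigma_{t_{\min}}$ and $C_\alpha$.*

*Proof.* We have $\Delta_k\le2C_\alpha|\mathcal D|/\sigma_{t_{\min}}^4$ and may take $S_k=2C_y$. Also $\mathcal E_y^2\le L\lambda_{\max}\varepsilon_y^2$ and $\mathbb E\eta_k^2\le L^2\varepsilon_a^2/4$. Apply (4), Corollary 3.4(b) and case 1 of Lemma 5.2. ∎

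The factor $1/|\mathcal D|$ in Theorem 5.2 of [PNM] is therefore unnecessary, with no change to training or sampling. The factor $\sqrt L$ converts their denoiser error, averaged over all clusters, into the error on the denoiser's own cluster.

### 5.2 Sharpness of the classifier error

**Proposition 5.4.** *Let $0<\varepsilon\le1$. The following examples have $\delta=\mathcal E_y=\mathcal E_0=0$.*

*(a) For every $S>0$ and $\lambda_{\min}\le\lambda_{\max}/2$, there is an example with $L=2$, $S_k=S$ and $\eta_k\le\varepsilon$ whose TV error is at least $c\min\{1,S\sqrt{\lambda_{\max}}\,\varepsilon\}$ on all sufficiently fine grids.*

*(b) For every $L=2^n$, there is an example with $|\hat a_k^l-a_k^l|\le\varepsilon a_k^l$ whose TV error is at least $c\min\{1,\varepsilon\sqrt{\log L}\}$.*

Thus cases 1 and 3 of Theorem 5.1 are optimal up to constants.

## 6 Conclusion

Linearizing the path likelihood ratio gives one TV bound for standard and decentralized DDPM. For the standard sampler it turns path-KL discretization bounds into TV bounds of the same order, up to an endpoint term. For the decentralized sampler, the discretization error is controlled by within-cluster information, and the classifier error stays bounded as the grid is refined. We do not know whether the second entry of (3) remains valid with $\kappa_k^\circ$ in place of $\kappa_k$.

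# Appendix

## A Proofs of the Lemmas in Section 4

### A.1 Technical tools

We use the following standard facts from stochastic localization (Eldan, 2013; Benton et al., 2024). Given the path up to time $\lambda$, the posterior of $(Y,\ell)$ is the prior reweighted by $\exp(\langle y,Z_\lambda\rangle-\lambda\|y\|^2/2)$. The posterior mean $\bar y_\lambda$ and covariance $\Sigma_\lambda$ of $Y$ satisfy $\nabla_z\bar y_\lambda=\Sigma_\lambda$ and

$$dZ_\lambda=\bar y_\lambda\,d\lambda+dW_\lambda,\qquad d\bar y_\lambda=\Sigma_\lambda\,dW_\lambda,$$

where $W$ is a Brownian motion in the filtration of $Z$. In particular $-m'(\lambda)=\mathbb E\|\Sigma_\lambda\|_F^2$.

We also use $m^\circ\le m\le\min\{M,d/\lambda\}$ and the I-MMSE identity $I(Y;Z_\lambda)=\frac12\int_0^\lambda m$ (Guo et al., 2005). The localization and I-MMSE identities apply within each cluster, and to the process restarted from $Z_k=z$.

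Write $\mathbb E_z$ for expectation given $Z_k=z$. We have

$$\tfrac12\Delta_k\operatorname{tr}\Sigma_k(z)=\mathbb E_z\,\mathrm{KL}(G[Y]\,\|\,G[\bar y_k])=I(Y;Z_{k+1}\mid Z_k=z)+\kappa_k(z).$$

The I-MMSE identity and the law of total variance give the known formula

$$\kappa_k(z)=\frac12\int_{\lambda_k}^{\lambda_{k+1}}\mathbb E_z\|\bar y_\lambda-\bar y_k\|^2\,d\lambda. \tag{7}$$

Hence $\mathbb E\kappa_k(Z_k)=\kappa_k$. Working within clusters gives $\mathbb E\kappa_k^\circ(Z_k)=\kappa_k^\circ$.

The law $P_k(z,\cdot)$ has the same mean as $G[\bar y_k]$ and has covariance $\Delta_k(I_d+\Delta_k\Sigma_k)$. Gaussians maximize entropy for a given covariance, so

$$\Delta_k\operatorname{tr}\Sigma_k-\log\det(I_d+\Delta_k\Sigma_k)\le2\kappa_k(z). \tag{8}$$

Since $x-\log(1+x)\ge x^2/(2+2x)$ for $x\ge0$, it follows that

$$\Delta_k\|\Sigma_k(z)\|\le2\sqrt{\kappa_k(z)}+4\kappa_k(z). \tag{9}$$

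### A.2 Proof of Lemma 4.1

A related expansion in the score error, for the continuous reverse SDE without discretization, is studied by Giapitzakis et al. (2026). The argument below applies to any two Markov chains with positive transition densities.

Let $\rho_k=(dQ_k/dP_k)(Z_k,Z_{k+1})$ and $\mathcal H=\sum_k\mathbb E\,\mathsf H^2(P_k,Q_k)$. Then $q_TF=\mathbb E[F(Z_T)\prod_k\rho_k]$. By the Markov property,

$$\mathbb E[(\rho_k-1)F(Z_T)]=\mathbb E(Q_k-P_k)u_{k+1}.$$

It therefore suffices to prove $\mathbb E|U|\le22\mathcal H$ for

$$U=1+\sum_k(\rho_k-1)-\prod_k\rho_k.$$

Since $\mathbb EU=0$, we have $\mathbb E|U|=2\,\mathbb EU_+$.

Put $s_k=\sqrt{\rho_k}-1$. Given $Z_0,\dots,Z_k$, this variable has second moment $H_k^2=\mathsf H^2(P_k,Q_k)$ and mean $-H_k^2/2$. The martingale sum $J=\sum_k(s_k+H_k^2/2)$ thus satisfies $\mathbb EJ^2\le\mathcal H$. The event $\mathcal B=\{\min_ks_k<-1/2\}$ has probability at most $4\mathcal H$.

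Outside $\mathcal B$, use $\prod_k\rho_k\ge1+\sum_k\log\rho_k$, together with $s-\log(1+s)\le s^2$ for $s\ge-1/2$. This gives

$$U\le\sum_k\big(s_k^2+2s_k-2\log(1+s_k)\big)\le3\sum_ks_k^2.$$

On $\mathcal B$, drop the product to get $U\le1+2|J|+\sum_ks_k^2$. Hence

$$\mathbb EU_+\le3\mathcal H+\mathbb P(\mathcal B)+2\sqrt{\mathcal H\,\mathbb P(\mathcal B)}\le11\mathcal H.\qquad∎$$

### A.3 Proof of Lemma 4.2

The bound by $\kappa_k^\circ(z)$ is joint convexity of KL.

For the other bound, note that $\psi=\log(d\bar P_k/dG[\bar y_k])$ is a log-sum-exp of affine functions, hence convex. Given $Z_k=z$, the vector $z+\Delta_kY+\sqrt{\Delta_k}\xi$ has law $P_k$. Its conditional mean given $(\ell,\xi)$ has law $\bar P_k$. Jensen's inequality gives $P_k\psi\ge\bar P_k\psi$, and $\bar P_k\psi$ is a KL divergence, hence nonnegative. Therefore

$$\mathrm{KL}(P_k\|\bar P_k)=\kappa_k(z)-P_k\psi\le\kappa_k(z).\qquad∎$$

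### A.4 Proof of Lemma 4.3

First let $L=1$, and drop the index $k$ from $\Delta,\bar y,\Sigma$. The map $\Psi(z)=z+\Delta\bar y(z)$ is the gradient of a smooth strongly convex function, hence a diffeomorphism. Let $\tilde p$ be the density of $Z_k+\Delta Y$.

Adding $\sqrt\Delta\,\xi$ to $\Psi(Z_k)$ gives the law $p_k\bar P_k$, and adding it to $Z_k+\Delta Y$ gives $p_{k+1}$. Thus

$$\mathrm{TV}(p_k\bar P_k,p_{k+1})\le\mathbb E(1-r(Z_k))_+,\qquad r(z)=\frac{\tilde p(\Psi(z))\det(I_d+\Delta\Sigma)}{p_k(z)}.$$

Writing both densities as Gaussian mixtures over $Y$ gives

$$\frac{\tilde p(\Psi(z))}{p_k(z)}=\mathbb E_z\exp\Big(h_k\langle z-\lambda_kY,\,Y-\bar y\rangle-\tfrac12h_k\Delta\|Y-\bar y\|^2\Big).$$

The exponent has mean $-(1+h_k/2)\Delta\operatorname{tr}\Sigma$. Jensen's inequality and (8) yield

$$1-r\le-\log r\le2\kappa_k(z)+\tfrac12h_k\Delta\operatorname{tr}\Sigma.$$

The right side is nonnegative, so the TV distance is at most $2\kappa_k+\frac12h_k\Delta\,m(\lambda_k)$.

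For general $L$, both $p_k\bar P_k$ and $p_{k+1}$ are mixtures of the corresponding single-cluster laws, with weights $\mathbb P(\ell=l)$. Average the bound over clusters and use $|u_{k+1}|\le1$. ∎

### A.5 Proof of Lemma 4.4

**Step 1: derivatives of the conditional expectation.** For $\lambda<\lambda_{\max}$, put $\tau=\lambda_{\max}-\lambda$ and $\Phi(x)=\mathbb EF(x+\sqrt\tau\xi)$. The function

$$u(\lambda,z)=\mathbb E[F(Z_T)\mid Z_\lambda=z]=\mathbb E[\Phi(z+\tau Y)\mid Z_\lambda=z]$$

is smooth. In this step expectations are conditional on $Z_\lambda=z$, and $X=Y-\bar y_\lambda$. Differentiating the posterior weights gives

$$\nabla u=\mathbb E[\nabla\Phi+\Phi X]=\mathbb E\big[F(z+\tau Y+\sqrt\tau\xi)\,(X+\xi/\sqrt\tau)\big],$$

$$\nabla^2u=\mathbb E\big[\nabla^2\Phi+\nabla\Phi X^\top+X\nabla\Phi^\top+(\Phi-u)XX^\top\big].$$

We bound the terms of the Hessian in Frobenius norm.

- Since $\nabla^2\Phi=\mathbb E[F\cdot(\xi\xi^\top-I_d)]/\tau$, testing against symmetric matrices gives $\|\nabla^2\Phi\|_F\le\sqrt2/\tau$.
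- Since $\|\nabla\Phi\|\le\tau^{-1/2}$, testing against matrices gives $\|\mathbb E\,\nabla\Phi X^\top\|_F\le(\|\Sigma_\lambda\|/\tau)^{1/2}$.
- The matrix $K=\mathbb E[(\Phi-u)XX^\top]$ satisfies $-2\Sigma_\lambda\preceq K\preceq2\Sigma_\lambda$. Hence $\operatorname{tr}[(2\Sigma_\lambda-K)(2\Sigma_\lambda+K)]\ge0$, that is, $\|K\|_F\le2\|\Sigma_\lambda\|_F$.

Together with Cauchy–Schwarz for the gradient, these give

$$\|\nabla u\|^2\le\|\Sigma_\lambda\|+1/\tau,\qquad \|\nabla^2u\|_F\le3\|\Sigma_\lambda\|_F+3/\tau. \tag{10}$$

**Step 2: affine approximation.** Fix $Z_k=z$ and drop the index $k$ from $\Delta,\omega,\bar y,\Sigma,P,\bar P$. Put

$$\kappa=\kappa_k(z),\qquad g=\nabla u(\lambda_k,z),\qquad \beta=\Delta\|\Sigma\|+\omega.$$

By (10), $\Delta\|g\|^2\le\beta$ and $\Delta^2g^\top\Sigma g\le\beta^2$. As functions of the next state $z'$, define

$$V=z'-z-\Delta\bar y,\qquad f=u_{k+1}(z')-u_k(z)-\langle g,V\rangle.$$

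We claim that

$$\|f\|_P\le6\sqrt\kappa+8\beta. \tag{11}$$

If $\omega>1/2$, then $\|f\|_P\le1+\sqrt{\beta+\beta^2}\le4\beta$, and the claim holds.

Suppose $\omega\le1/2$, so that $\tau\ge\tau_k/2$ throughout the step. Given $Z_k=z$, the vector $Y$ has all moments, because $\lambda_k>0$. By (10), the stochastic integrals below are then true martingales.

The function $u$ solves $\partial_\lambda u+\langle\bar y_\lambda,\nabla u\rangle+\frac12\operatorname{tr}\nabla^2u=0$. Differentiating this equation in $z$ shows that $g_\lambda=\nabla u(\lambda,Z_\lambda)$ satisfies

$$dg_\lambda=\nabla^2u\,dW_\lambda-\Sigma_\lambda g_\lambda\,d\lambda.$$

Completing the square gives $-2\langle g_\lambda-g,\Sigma_\lambda g_\lambda\rangle\le\frac12g^\top\Sigma_\lambda g$. Also $\mathbb E_z\Sigma_\lambda\preceq\Sigma$. Itô's formula and (10) yield

$$\frac{d}{d\lambda}\mathbb E_z\|g_\lambda-g\|^2\le18\,\mathbb E_z\|\Sigma_\lambda\|_F^2+\frac{72}{\tau_k^2}+\frac12g^\top\Sigma g.$$

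The integral of $\mathbb E_z\|\Sigma_\lambda\|_F^2$ from $\lambda_k$ equals $\mathbb E_z\|\bar y_\lambda-\bar y\|^2$. Integrating twice and using (7), we obtain

$$\int_{\lambda_k}^{\lambda_{k+1}}\mathbb E_z\|g_\lambda-g\|^2\,d\lambda\le36\kappa+36\omega^2+\beta^2/4.$$

Finally,

$$f(Z_{k+1})=\int_{\lambda_k}^{\lambda_{k+1}}\langle g_\lambda-g,dW_\lambda\rangle-\int_{\lambda_k}^{\lambda_{k+1}}\langle g,\bar y_\lambda-\bar y\rangle\,d\lambda.$$

The second integral has $L^2$ norm at most $\Delta\sqrt{g^\top\Sigma g}\le\beta$. Itô's isometry and $\omega\le\beta$ now prove (11).

**Step 3: change of kernel.** Let $H=\mathsf H(P,\bar P)$. Define $f_0$ like $f$, but with $\langle g,V\rangle$ clipped to $[-2,2]$. Then $|f_0|\le\min\{|f|,4\}$, so (1) gives $\|f_0\|_{\bar P}\le\|f\|_P+4H$.

Under $\bar P$, we have $V=\Delta(\bar y^l-\bar y)+\sqrt\Delta\,\xi$ with $l\sim a_k$. Since $(|x|-2)_+\le x^2/8$,

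$$|f-f_0|\le\Delta|\langle g,\bar y^l-\bar y\rangle|+\Delta\langle g,\xi\rangle^2/8.$$

The covariance of $\bar y^l$ is at most $\Sigma$, so $\|f-f_0\|_{\bar P}\le2\beta$.

The vector $V$ has mean zero under both $P$ and $\bar P$. By (1) and (11),

$$|(\bar P-P)u_{k+1}|=|(\bar P-P)f|\le H\big(12\sqrt\kappa+4H+18\beta\big).$$

Lemma 4.2 gives $H\le\min\{\sqrt\kappa,\sqrt2\}$. With (9), this implies $H\beta\le(2+4\sqrt2)\kappa+\omega\sqrt\kappa$. The last display is therefore at most $154\kappa+18\omega\sqrt\kappa$. Average over $z\sim p_k$ and apply Jensen's inequality. ∎

## B Proofs of the Discretization Rates

We use two elementary bounds:

$$\kappa_k\le\tfrac12\Delta_k\big(m(\lambda_k)-m(\lambda_{k+1})\big),\qquad \sum_{k\le j}\omega_k\le1+\log\frac{\lambda_{\max}}{\tau_j}\quad(j<T). \tag{12}$$

The first follows from monotonicity of $m$, and also holds for $\kappa_k^\circ$ and $m^\circ$. The second follows from $\omega_k\le\log(\tau_k/\tau_{k+1})$ and $\omega_j\le1$.

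### B.1 Proof of Corollary 3.4

**(a)** By (12) and summation by parts,

$$\sum_k\kappa_k^\circ\le\frac h2\sum_k\lambda_k\big(m^\circ(\lambda_k)-m^\circ(\lambda_{k+1})\big)\le\frac h2\int_0^{\lambda_{\max}}m^\circ=hI^\circ.$$

Also $\sum_k\Delta_km^\circ(\lambda_k)\le2I^\circ+2\sum_k\kappa_k^\circ\le4I^\circ$. The first entry of (3) gives the claim.

**(b)** Put $\bar\Delta=\max_k\Delta_k$. If $\lambda_k\le\lambda_{\max}/2$, use $\delta_k\le\frac32\kappa_k+\frac12\omega_k^2$ and $\omega_k\le2\Delta_k/\lambda_{\max}$. These steps contribute at most $\bar\Delta(3M/4+2/\lambda_{\max})$.

For the other steps, use the first entry of (3), with $m^\circ\le2d/\lambda_{\max}$ and $h_k\le2\bar\Delta/\lambda_{\max}$. Their total length is at most $\lambda_{\max}/2$, so they contribute at most $3d\bar\Delta/\lambda_{\max}$.

**(c)** The case $\Gamma=0$ is trivial. Let $K=\lfloor T/4\rfloor$, let $\Gamma_j$ be the $j$th summand of $\Gamma$, and put $r_j=\max\{1,\lceil K\Gamma_j/\Gamma\rceil\}$.

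Cut block $j$ at the points dividing its length into $r_j$ equal parts. Cut it also at the points dividing the decrease of $m$ into $r_j$ equal parts. This produces at most $2(K+n)\le4K$ steps. By (12), each has $\kappa_k\le\Gamma^2/(2K^2)$, so $\sum_k\kappa_k\le2\Gamma^2/K$.

Put $\tau_*=1/(MT^2)$. By (12), the steps with $\tau_k>\tau_*$ contribute at most $(\Gamma/K)(1+\log_+(\lambda_{\max}MT^2))$ to $\sum_k\omega_k\sqrt{\kappa_k}$. By Cauchy–Schwarz and (12), the remaining steps contribute at most $\sqrt{\tau_*M}=1/T$. ∎

### B.2 Proof of Proposition 3.5

**(a)** The two blocks are independent, so $m=m_1+m_2$ with $m_2(\lambda)=(d-d_0)s^2/(1+\lambda s^2)$. Since $m_2\ge ds^2/4$, we get $A\ge\sqrt d\,h/8$.

We have $-m_2'\le\lambda_{\max}^{-2}$. Applying Corollary 3.4(a) to the first block gives

$$\sum_k\kappa_k\le\tfrac12hd_0\log(1+\lambda_{\max}M)+h/4.$$

In the first block, comparison with the estimator $Z_\lambda/\lambda$ gives $-m_1'\le\mathbb E(\operatorname{tr}\Sigma_\lambda)^2\le(d_0^2+2d_0)/\lambda^2$. Hence $-m'\le(d_0+1)^2/\lambda^2$ and $\sqrt{\kappa_k}\le d_0h$. Finally, (12) gives $\sum_k\omega_k\le1+\log(1+1/h)$.

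**(b)** Put $b=10\sqrt{\log v}$ and $\sqrt{\lambda_\pm}=\sqrt{2v}\pm b$. Given $Y=e_1$, we have $Z_\lambda/\sqrt\lambda=\sqrt\lambda\,e_1+\xi$. By Gaussian concentration, with probability $1-O(1/v)$,

$$|\xi_1|\le b/3\qquad\text{and}\qquad\Big|\max_{j\ge2}\xi_j-\sqrt{2v}\Big|\le b/3.$$

On this event the largest coordinate identifies $Y$ at time $\lambda_+$, so $m(\lambda_+)=O(1/v)$. At time $\lambda_-$, the posterior weight of the true atom is at most $e^{-\sqrt{\lambda_-}\,b/3}$ on this event. Since $1-m$ is the mean of this weight, $m(\lambda_-)=1-O(1/v)$.

The partition with interior points $\lambda_\pm$ thus has $\Gamma\le C+\sqrt{\lambda_+-\lambda_-}\le C(v\log v)^{1/4}$. Corollary 3.4(c) gives the upper bound.

On any grid, the steps starting below $\lambda_-$ have total length at least $\lambda_--1$. Cauchy–Schwarz gives $A\ge m(\lambda_-)(\lambda_--1)^2/(\lambda_-T)\ge cv/T$. ∎

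## C Proofs for Decentralized DPMs

### C.1 Proof of Lemma 5.2

Fix $k$ and $z$, drop the index $k$, and put $G^l=G[\hat y^l]$.

**Case 1.** Write $\hat a-a=\eta(\nu-\nu')$ with probability vectors $\nu,\nu'$. Then $Q-\bar Q=\eta\sum_{l,l'}\nu_l\nu'_{l'}(G^l-G^{l'})$. Joint convexity of $(x,y)\mapsto x^2/y$ gives

$$\mathsf H^2(\bar Q,Q)\le\int\frac{(Q-\bar Q)^2}{\bar Q}\le\eta^2\max_{l,l',j}\int\frac{(G^l-G^{l'})^2}{G^j}.$$

We have $\int G^lG^{l'}/G^j=\exp(\Delta\langle\hat y^l-\hat y^j,\hat y^{l'}-\hat y^j\rangle)$. The maximum is therefore at most $4\sinh(\Delta S^2)\le5\Delta S^2$.

**Case 2.** Data processing gives $\mathsf H^2(\bar Q,Q)\le\mathrm{KL}(a\|\hat a)$. When $\Delta S^2\le1$, use case 1 and Pinsker's inequality $\eta^2\le\mathrm{KL}(a\|\hat a)/2$ instead.

**Case 3.** Put $w^l=\sqrt{G^l}$ and $\bar w=\sum_la^lw^l$. Then $Q-\bar Q=\sum_l(\hat a^l-a^l)((w^l)^2-\bar w^2)$ and $\sum_la^l(w^l+\bar w)^2\le4\bar Q$. By Cauchy–Schwarz, and because the mean minimizes squared deviation,

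$$\frac{(Q-\bar Q)^2}{\bar Q}\le4\varepsilon^2\sum_la^l(w^l-\bar w)^2\le4\varepsilon^2\sum_la^l\big(w^l-\sqrt P\big)^2.$$

Integrate, and apply the triangle inequality along $G^l$, $G[\bar y^l]$, $P^l$, $P$. This gives

$$\mathsf H^2(\bar Q,Q)\le12\varepsilon^2\Big(\frac\Delta4\sum_la^l\|\hat y^l-\bar y^l\|^2+\kappa_k^\circ(z)+\sum_la^l\,\mathrm{KL}(P^l\|P)\Big).$$

The last sum has expectation $I(\ell;Z_{k+1}\mid Z_k)=I(\ell;Z_{k+1})-I(\ell;Z_k)$. Over all steps these terms add up to at most $\log L$. ∎

### C.2 Proof of Proposition 5.4

In both examples every cluster is a single point, so $m^\circ=0$ and $\delta=0$. We use exact denoisers and $q_0=p_0$.

**(a)** Take $d=1$, $y_*=S/2$ and $p_d=(1-\pi)\delta_{y_*}+\pi\delta_{-y_*}$, where

$$x=S\varepsilon(\lambda_{\max}-\lambda_{\min})/\sqrt{\lambda_{\max}},\qquad \pi=\mathbb P(0<\xi<x).$$

Let the classifier choose $-y_*$ with probability $\varepsilon$, and otherwise use $a_k$. Then $\eta_k\le\varepsilon$.

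Let $\chi_k$ be the independent Bernoulli$(\varepsilon)$ indicators of the forced choices. The output is at most

$$\lambda_{\max}y_*-S\sum_k\Delta_k\chi_k+\sqrt{\lambda_{\max}}\,\xi,$$

where $\xi$ collects all the Gaussian noise. As the mesh tends to zero, the probability that this bound exceeds $\lambda_{\max}y_*$ tends to $\mathbb P(\xi>x)=\frac12-\pi$.

Under $p_T$, the half-line $(\lambda_{\max}y_*,\infty)$ has probability at least $(1-\pi)/2$. The TV error is thus at least $\pi/4$ on all sufficiently fine grids. Since $\pi\ge c\min\{1,x\}$ and $x\ge S\varepsilon\sqrt{\lambda_{\max}}/2$, the claim follows.

**(b)** Take $d=T=n$ and $Y=(K^{-j}b_j)_{j=1}^n$, with independent uniform signs $b_j$. Use the grid $\lambda_k=K^{2k+1}$.

At step $j-1$, let the classifier reweight $a_{j-1}$ by $1+\varepsilon b_j/3$ and renormalize. Its relative error is at most $(2\varepsilon/3)/(1-\varepsilon/3)\le\varepsilon$. The label distribution remains a product, so the coordinates evolve independently.

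Let $\zeta_k$ be $K^{-j}$ times coordinate $j$ of the sampler's state. The posterior mean of $b_j$ at that state is $\tanh\zeta_k$. With $\mu_k=K^{2(k-j)+1}$, a step that draws the sign $b$ adds $(\mu_{k+1}-\mu_k)b+\sqrt{\mu_{k+1}-\mu_k}\,\xi$ to $\zeta_k$.

Let $K\to\infty$. Then $\zeta_{j-1}\to0$ in probability, so the sign $b$ drawn at step $j-1$ has limiting mean $\varepsilon/3$. By induction, $\zeta_k/\mu_k-b\to0$ in probability for all $k\ge j$.

The output signs therefore converge in law to independent signs of mean $\varepsilon/3$. Under $p_T$ they are uniform. These two product laws are at TV distance at least $c\min\{1,\varepsilon\sqrt n\}$, so a large fixed $K$ proves the claim. ∎
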